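# Minimax Estimation of Random Jump Intensities in Discretely Observed Basic Affine Jump-Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent basic affine jump-diffusion (BAJD) trajectories whose jump intensities are random effects with a common density $f$. Each trajectory is recorded only at times $0,1,\dots,T$, so no jump is observed. The drift, the diffusion coefficient and the jump-size law are all unknown, and the last is nonparametric. We determine the minimax mean integrated squared error for $f$, up to constants, for all $n\ge3$ and $T\ge3$. If $f$ has Sobolev smoothness $\beta\ge1$ and jumps smaller than $z$ have probability $O(z^\gamma)$, it is
$$\Omega^{-2\beta}+(nT)^{-2\gamma/(2\gamma+2+\nu)},\qquad\text{where }\ \Omega^{2\beta+1}(1+\Omega/T)^{\Omega}=n$$
and $\nu=2a/\sigma^2$ is the Feller index. The first term is the minimax risk under continuous observation. The second is the cost of discrete sampling, and it falls on a single scale factor: the density of the relative intensity $C/\mathbb EC$ is estimated at the continuous-observation rate. For Gamma jumps of known shape, so is $f$ itself. The estimators use no jump detection and adapt to $\nu$. We also prove that heterogeneity makes the drift level estimable at rate $(nT)^{-1/2}$, which is impossible in a homogeneous population.

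**Keywords:** Basic affine jump-diffusion; random effects; low-frequency data; mixing density; minimax rate; Feller index.

**Mathematics Subject Classification 2020:** 62G07; 62G20; 62M05; 60H10.

## 1 Introduction

Stochastic differential equations with random effects describe populations whose members share one dynamical mechanism but differ in some coefficient. A central statistical task is to recover the distribution of that coefficient; see Comte, Genon-Catalot and Samson [7].

For nonnegative data with upward shocks, a standard model is the BAJD process of Duffie and Gârleanu [8],
$$\mathrm dY_t=(a-bY_t)\,\mathrm dt+\sigma\sqrt{Y_t}\,\mathrm dW_t+\mathrm dJ_t ,$$
a Cox–Ingersoll–Ross (CIR) diffusion with positive compound Poisson jumps. Fathallah [9] introduced a population version in which trajectory $i$ has its own jump intensity $C_i$, drawn from a density $f$. Under continuous observation the jumps can be counted, and [9] estimates $f$ by Bernstein smoothing of the jump frequencies.

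Once the counts are available, the problem is a Poisson mixture. Hengartner [11] found its minimax rate for a fixed horizon, and Comte and Genon-Catalot [6] constructed adaptive estimators. A later version [10] of [9] obtains the minimax risk $n^{-4/5}+(T\log(e+nT^{-5/2}))^{-2}$ for twice differentiable densities, when $T$ grows faster than this logarithm. For binomial mixtures, see Vinayak et al. [17] and Lee and Kennedy [14].

In applications the counts are usually missing. The empirical study in [9] uses daily data and declares large increments to be jumps. It reports that the location of the estimated density depends mainly on the chosen threshold. This raises the question of what can be learned about $f$ from such data, by any method.

The low-frequency results known to us do not answer it. Xu [18] estimates the Lévy measure of a single jump-type CIR process, without random effects. Comte, Duval, Genon-Catalot and Kappus [5] estimate the jump-size density of a mixed compound Poisson process without diffusion, assuming either an exponential mixing law or observed counts. For Lévy processes with a Brownian part, rates for the jump measure are in general logarithmic [15].

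The present paper determines the minimax risk when every component of the model is unknown. The answer has two parts. The shape of $f$ can be recovered at the same rate as if every jump had been seen, even from three transitions per individual. Its scale is learned from the rare observations near zero, where the diffusion is weak, at a polynomial rate governed by the Feller index.

Several classical devices enter the construction:

- the differenced instrumental variables of Anderson and Hsiao [1];
- a repeated-measurement identity in the spirit of Kotlarski [13];
- reading a jump intensity from a transform at infinity, as in Belomestny and Reiß [3];
- the Poisson estimator of an exponential, as in Beskos et al. [4].

Section 2 states the main theorem, constructs the estimators and proves their optimality. Section 3 treats Gamma jumps and homogeneous populations. Appendix A proves four auxiliary lemmas, and Appendix B recalls the testing bounds that we use.

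## 2 Discretely observed BAJD random-effect model with unknown jump-size law

### 2.1 BAJD preliminaries

Let $a,b,\sigma>0$, and let $J$ have a finite Lévy measure $m$ on $(0,\infty)$, with total mass $|m|$ and finite first moment. Put
$$\nu=\frac{2a}{\sigma^2},\quad \rho_t=e^{-bt},\quad s_t=\frac{\sigma^2(1-\rho_t)}{2b},\quad \psi_t(u)=\frac{\rho_tu}{1+s_tu},\quad R(u)=bu+\frac{\sigma^2u^2}2 .$$
The subscript $t$ is omitted when $t=1$. The BAJD process is a continuous-state branching process with immigration, and for $u\ge0$ one has [2, 12]
$$\mathbb E[e^{-uY_t}\mid Y_0=y]=(1+s_tu)^{-\nu}\cdot e^{-y\psi_t(u)}\cdot\exp\Big\{-\int_0^t\!\!\int(1-e^{-z\psi_r(u)})\,m(\mathrm dz)\,\mathrm dr\Big\}.\tag{2.1}$$
Each factor is the Laplace transform of a law on $[0,\infty)$. The first law is Gamma with shape $\nu$ and scale $s_t$. Letting $u\to\infty$ shows that, for $t=1$, the other two have atoms at zero of mass at least $e^{-y/s}$ and $e^{-|m|}$. Direct calculation gives
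$$\partial_t\psi_t(u)=-R(\psi_t(u)),\qquad R(u)\,\psi_t'(u)=R(\psi_t(u)).\tag{2.2}$$

We write $h^*(\omega)=\int e^{\mathrm i\omega x}h(x)\,\mathrm dx$ and $\mathcal Lh(z)=\int e^{-zx}h(x)\,\mathrm dx$. The norm of $L^2(\mathbb R)$ is $\|\cdot\|$, and $\|h\|_{H^\beta}^2=(2\pi)^{-1}\int(1+\omega^2)^\beta|h^*(\omega)|^2\,\mathrm d\omega$.

### 2.2 The panel model and the main result

Let $C_1,\dots,C_n$ be i.i.d. with density $f$. Given these variables, let $Y^{(1)},\dots,Y^{(n)}$ be independent BAJD processes started at $y_0$, with common coefficients $(a,b,\sigma)$ and Lévy measures $C_i\,q(\mathrm dz)$. Taking the sampling step as the unit of time, we observe
$$Y^{(i)}_k,\qquad 1\le i\le n,\quad k=0,1,\dots,T.\tag{2.3}$$
Fix $M\ge2$, $\beta\ge1$, $\gamma>0$ and $L>0$.

**Assumption 2.1.** One has $a,b,\sigma\in[1/M,M]$ and $y_0\in[0,M]$. The jump-size law $q$ belongs to the set $\mathcal Q$ of probability measures on $(0,\infty)$ such that
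$$\int z^6q(\mathrm dz)\le M,\qquad q((0,z])\le Mz^\gamma\quad\text{for all }z>0.$$

**Assumption 2.2.** The density $f$ belongs to the set $\mathcal D$ of probability densities that vanish outside $[0,1]$ and satisfy $\|f\|_{H^\beta}\le L$. The radius $L$ exceeds $\|f_0\|_{H^\beta}$ for some fixed density $f_0\in C_c^\infty((1/4,3/4))$.

No smoothness is required of $q$. A bounded jump-size density corresponds to $\gamma=1$. The constants $K,K_j,\theta_j$, and those implied by $\lesssim$ and $\asymp$, depend only on $(M,L,\beta,\gamma)$.

Let $\bar c=\mathbb EC_1$, and let $f^\circ(x)=\bar cf(\bar cx)$ be the density of $C_1/\bar c$. Define $\Omega=\Omega_{n,T}>1$ and $r_{n,T}$ by
$$\Omega^{2\beta+1}\Big(1+\frac\Omega T\Big)^{\Omega}=n,\qquad r_{n,T}=(nT)^{-\gamma/(2\gamma+2+\nu)}.\tag{2.4}$$

**Theorem 2.3.** *Let $n\ge3$ and $T\ge3$, and let Assumptions 2.1 and 2.2 hold.*

*(i) There are estimators, depending only on the data (2.3) and on $(M,L,\beta,\gamma)$, such that for all admissible $(f,q,a,b,\sigma)$,*
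$$\mathbb E\|\widehat f-f\|^2\lesssim\Omega^{-2\beta}+r_{n,T}^2,\qquad \mathbb E\|\widehat{f^\circ}-f^\circ\|^2\lesssim\Omega^{-2\beta},\qquad \mathbb E(\widehat{\bar c}-\bar c)^2\lesssim\frac1n+r_{n,T}^2 .$$

*(ii) All three bounds are optimal. For every admissible $(a,b,\sigma)$, even if known, the supremum over $\mathcal D\times\mathcal Q$ of the risk of any estimator is at least a constant times the corresponding right-hand side.*

*(iii) If the trajectories are observed continuously on $[0,T]$, the minimax risk for $f$ is of order $\Omega^{-2\beta}$, whether or not $(q,a,b,\sigma)$ is known.*

**Remark 2.1.** Taking logarithms in (2.4) gives
$$\Omega\asymp\begin{cases}\log n\big/\log(eT^{-1}\log n),&T\le\log n,\\[1mm] \sqrt{T\log(e+nT^{-\beta-1/2})},&\log n\le T\le n^{2/(2\beta+1)},\\[1mm] n^{1/(2\beta+1)},&T\ge n^{2/(2\beta+1)}.\end{cases}$$
For $\beta=2$, $\gamma=1$ and $T\asymp n^x$ with fixed $x>0$, the minimax risk for $f$ from the data (2.3) is therefore of order
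$$\begin{cases}(T\log n)^{-2},&x<1/(3+\nu),\\ (nT)^{-2/(4+\nu)},&1/(3+\nu)\le x\le(3+2\nu)/5,\\ n^{-4/5},&x\ge(3+2\nu)/5.\end{cases}$$
The middle regime does not exist under continuous observation, where $T\gtrsim n^{2/5}$ already gives $n^{-4/5}$. For the values $a=1$, $\sigma=0.35$ used in [9], the exponent $(3+2\nu)/5$ exceeds $7$. When $q$ is unknown, no jump-detection rule can locate the distribution faster than $r_{n,T}$ in the worst case.

Theorem 2.3 is proved in Subsection 2.6. We first reparametrize the model, dropping the index $i$. Let $\mathcal F_k=\sigma(C,Y_0,\dots,Y_k)$, $\mu_j=\int z^jq(\mathrm dz)$ and $\varphi(u)=\int(1-e^{-uz})q(\mathrm dz)$. Set
$$\alpha=\nu s,\quad \zeta=\frac{\mu_1(1-\rho)}b,\quad \kappa=\frac{\mu_2(1+\rho)}{2\mu_1},\quad D=\zeta C,\quad \Phi(u)=\frac1\zeta\int_0^1\varphi(\psi_t(u))\,\mathrm dt .$$
Then (2.1) reads
$$\mathbb E[e^{-uY_k}\mid\mathcal F_{k-1}]=(1+su)^{-\nu}\exp\{-\psi(u)Y_{k-1}-D\Phi(u)\}.\tag{2.5}$$
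The function $\Phi$ is increasing and concave, with $D\Phi\le1$ and $\Phi'(0)=1$. Since $\int_0^1\rho_ts_t\,\mathrm dt=s^2/\sigma^2$, we also have $\Phi''(0)=-(s+\kappa)$. Hence
$$\mathbb E[Y_k\mid\mathcal F_{k-1}]=\rho Y_{k-1}+\alpha+D,\qquad \operatorname{Var}(Y_k\mid\mathcal F_{k-1})=2\rho sY_{k-1}+s(\alpha+D)+\kappa D.\tag{2.6}$$
By (2.2),
$$\zeta R(u)\Phi'(u)=\varphi(u)-\varphi(\psi(u)),\qquad\text{so}\qquad 0\le\Phi'(u)\le\min\{1,K_0(1+u)^{-2}\}.\tag{2.7}$$

At least half of the mass of $q$ lies above $(2M)^{-1/\gamma}$, and $\|f\|_\infty\le L$. It follows that
$$\rho,\ 1-\rho,\ s,\ \alpha,\ \kappa,\ \zeta,\ \Phi(1),\ \bar c,\ \mathbb ED,\ \operatorname{Var}D$$
all lie in known compact subintervals of $(0,\infty)$. Every estimator of one of these quantities is projected onto its interval before further use. A ratio with zero denominator is set to zero before projection.

The plan is to estimate $(\rho,s,\alpha)$, then the scale $\zeta$, and then the density of $D$. The following lemma is proved in Appendix A.

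**Lemma 2.1.** *There are constants $y_-,y_+,\theta_0>0$, with $y_-\le\alpha/2$, such that the following hold conditionally on $C$, for all $k\ge1$.*

*(a) $\mathbb EY_k^6\lesssim1$ and $\mathbb P(Y_k\le y_-)\gtrsim1$.*

*(b) $\mathbb E[Y_k^je^{-uY_k}\mid\mathcal F_{k-1}]\lesssim(1+u)^{-\nu-j}(1+Y_{k-1})^j$ for $j=0,1,2$ and $u\ge0$.*

*(c) The successive indices $\tau_1<\tau_2<\cdots$ in the set $\{k\ge1:Y_{k-1}\le y_+\}$ are almost surely finite, and $\mathbb P(\tau_j>T)\lesssim e^{-\theta_0T}$ for $j\le\theta_0T$.*

Split the individuals into three groups of at least $\lfloor n/3\rfloor$ members. Within a group, $\langle H_k\rangle$ denotes the average over its members and over $1\le k\le T-2$. Suppose that $H_k$ is a function of $(C,Y_{k-1},\dots,Y_{k+2})$ with $\mathbb EH_k^2\le v$ for all $k$. Then
$$\operatorname{Var}\langle H_k\rangle\lesssim\frac vn,\qquad\text{and}\qquad \mathbb E\langle H_k\rangle^2\lesssim\frac v{nT}\quad\text{if }\mathbb E[H_k\mid\mathcal F_{k-1}]=0\text{ for all }k.\tag{2.8}$$
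The first bound uses independence across individuals. The second also uses the orthogonality of $H_k$ and $H_l$ for $|k-l|\ge3$.

### 2.3 Estimation of the common coefficients

This subsection uses the first group. Define
$$I_k=\mathbf 1_{\{Y_k\le y_-\}},\quad Z_k=Y_k-\rho Y_{k-1},\quad S_k=Z_k^2-2\rho sY_{k-1},\quad V_k=S_{k+1}-Z_{k+1}Z_{k+2}-sZ_{k+1}.$$
A hat on any expression means that its parameters are replaced by their estimators. Put $Q=\langle I_k(Y_{k+1}-Y_k)\rangle$ and $\operatorname{cov}(A,B)=\langle AB\rangle-\langle A\rangle\langle B\rangle$. Define successively
$$\widehat\rho=\frac{\langle I_k(Y_{k+2}-Y_{k+1})\rangle}Q,\quad \widehat s=\frac{\langle I_k(\widehat Z_{k+2}^2-\widehat Z_{k+1}^2)\rangle}{2\widehat\rho Q},\quad \widehat\kappa=\frac{\operatorname{cov}(\widehat Z_k,\widehat V_k)}{\operatorname{cov}(\widehat Z_k,\widehat Z_{k+1})},\quad \widehat\alpha=\langle\widehat Z_{k+1}\rangle-\frac{\langle\widehat V_k\rangle}{\widehat\kappa}.\tag{2.9}$$
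The last two formulas regress the excess variance $\kappa D$ on the level $\alpha+D$ across individuals. The regression line vanishes at $\alpha$.

Let $\delta=|\widehat\rho-\rho|+|\widehat s-s|+|\widehat\kappa-\kappa|+|\widehat\alpha-\alpha|$, so that $\delta\lesssim1$. The parameters
$$b=-\log\rho,\qquad \sigma^2=\frac{2bs}{1-\rho},\qquad a=\frac{b\alpha}{1-\rho},\qquad \nu=\frac\alpha s$$
are estimated by substitution, with errors $\lesssim\delta$.

**Proposition 2.1.** *There is an event $A_1$, determined by the first group, such that $\mathbb P(A_1^c)\lesssim1/n$ and $\mathbb E[\delta^2\mathbf 1_{A_1}]\lesssim1/(nT)$.*

**Proof of Proposition 2.1.** Put $\eta=\alpha+D$. By (2.6),
$$\mathbb E[Z_k\mid\mathcal F_{k-1}]=\eta,\qquad \mathbb E[S_k\mid\mathcal F_{k-1}]=\eta^2+s\eta+\kappa D,\qquad \mathbb E[V_k\mid\mathcal F_k]=\kappa D.$$
Consequently the variables
$$H^1_k=I_k(Z_{k+2}-Z_{k+1}),\quad H^2_k=I_k(S_{k+2}-S_{k+1}),\quad H^3_k=V_k-\kappa(Z_{k+1}-\alpha),\quad H^4_k=Z_kH^3_k$$
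have mean zero given $\mathcal F_k$. They are bounded by cubic polynomials in $Y_{k-1},\dots,Y_{k+2}$. By Lemma 2.1(a) and (2.8), the sum $\xi=\sum_j|\langle H_k^j\rangle|$ satisfies $\mathbb E\xi^2\lesssim1/(nT)$.

For the denominators, note that
$$\mathbb E[I_k(Y_{k+1}-Y_k)]=\mathbb E[I_k(\eta-(1-\rho)Y_k)]\ge\tfrac\alpha2\,\mathbb P(Y_k\le y_-)\gtrsim1 .$$
Moreover $\mathbb EZ_kZ_{k+1}=\mathbb E\eta^2$, $\mathbb EZ_k=\mathbb E\eta$ and $\operatorname{Var}\eta\gtrsim1$. Let $A_1$ be the event on which
$$Q\ge1/K,\qquad \operatorname{cov}(Z_k,Z_{k+1})\ge1/K,\qquad \langle(1+Y_{k-1}+\dots+Y_{k+2})^3\rangle\le K,\qquad \xi\le\theta .$$
For $K$ large and any fixed $\theta>0$, (2.8) and Chebyshev's inequality give $\mathbb P(A_1^c)\lesssim1/n$.

If the hats are removed from the right-hand sides of (2.9), the four formulas return the true parameters plus the respective errors
$$\frac{\langle H_k^1\rangle}Q,\qquad \frac{\langle H_k^2\rangle}{2\rho Q},\qquad \frac{\langle H_k^4\rangle-\langle Z_k\rangle\langle H_k^3\rangle}{\operatorname{cov}(Z_k,Z_{k+1})},\qquad -\frac{\langle H_k^3\rangle}\kappa .$$
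On $A_1$ these errors are $\lesssim\xi$, and all averages in (2.9) are bounded and Lipschitz in $(\rho,s)$. For $\theta$ small we also get $\operatorname{cov}(\widehat Z_k,\widehat Z_{k+1})\ge1/(2K)$. Substituting the estimators one after another gives $\delta\lesssim\xi$ on $A_1$. ∎

### 2.4 Estimation of the scale of the intensities

This subsection uses the second group. Put $X_k=Y_k-\rho Y_{k-1}-\alpha$, so that $\mathbb E[X_k\mid\mathcal F_{k-1}]=D$, and define
$$G_k(u)=e^{-uY_k}\Big(Y_k-\frac{\rho Y_{k-1}}{(1+su)^2}-\frac\alpha{1+su}\Big),\qquad B_k(u)=e^{-uY_k}X_{k+1}.$$
Differentiating (2.5) gives $\mathbb E[G_k(u)\mid\mathcal F_{k-1}]=D\Phi'(u)\,\mathbb E[e^{-uY_k}\mid\mathcal F_{k-1}]$. The next transition supplies an unbiased proxy for $D$, and therefore
$$\mathbb E[G_k(u)-\Phi'(u)B_k(u)\mid\mathcal F_{k-1}]=0.\tag{2.10}$$
This identity is free of the random effect and needs no stationarity. We estimate $\Phi'(u)$ by $\widehat P(u)$, the projection of $\langle\widehat G_k(u)\rangle/\langle\widehat B_k(u)\rangle$ onto $[0,K_0(1+u)^{-2}]$. Let $\mathbb E_1$ denote expectation given the first group.

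**Proposition 2.2.** *There is an event $A_2$, determined by the second group, such that $\mathbb P(A_2^c)\lesssim1/n$ and, for every $u\ge0$,*
$$\mathbb E_1\big[(\widehat P(u)-\Phi'(u))^2\mathbf 1_{A_2}\big]\lesssim\frac1{(1+u)^2}\Big(\frac{(1+u)^\nu}{nT}+\delta^2\Big).$$

**Proof of Proposition 2.2.** Write $w=1+u$ and omit the argument $u$. Let $A_2$ be the event that $\langle De^{-Y_{k-1}/s}\rangle$ is at least half its mean. That mean is $\gtrsim1$, by Jensen's inequality given $C$. Hence $\mathbb P(A_2^c)\lesssim1/n$ by (2.8). By (2.5),
$$\bar B:=\langle\mathbb E[B_k\mid\mathcal F_{k-1}]\rangle\gtrsim w^{-\nu}\qquad\text{on }A_2 .$$

If $p\in[0,p_+]$ and $\widehat p$ is the projection of a ratio $G/B$ onto $[0,p_+]$, then
$$|\widehat p-p|\le2\big(|G-pB|+p_+|B-\bar B|\big)/\bar B .$$
This is seen by separating the cases $B\ge\bar B/2$ and $B<\bar B/2$.

Put $E_k=e^{-uY_k}(1+Y_{k-1}+Y_k)$. Then $|\widehat G_k-G_k|\lesssim\delta w^{-1}E_k$ and $|\widehat B_k-B_k|\lesssim\delta E_k$. Thus, on $A_2$,
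$$|\widehat P-\Phi'|\lesssim w^\nu\Big(|\langle G_k-\Phi'B_k\rangle|+w^{-2}|\langle B_k\rangle-\bar B|+\delta w^{-1}\langle E_k\rangle\Big).$$
Lemma 2.1 and (2.6) give
$$\mathbb EG_k^2\lesssim w^{-\nu-2},\qquad \mathbb EB_k^2+\mathbb EE_k^2\lesssim w^{-\nu},\qquad \mathbb E[E_k\mid\mathcal F_{k-1}]\lesssim w^{-\nu}(1+Y_{k-1}).$$
By (2.10) and (2.8), the first two terms in the bracket have second moments $\lesssim w^{-\nu-2}/(nT)$. Applying (2.8) to $E_k-\mathbb E[E_k\mid\mathcal F_{k-1}]$ gives $\mathbb E\langle E_k\rangle^2\lesssim w^{-2\nu}+w^{-\nu}/(nT)$. The claim follows because $\delta\lesssim1$. ∎

The identity (2.7) telescopes along the orbit of $\psi$, and $\varphi(\infty)=1$. This suggests the estimator
$$\frac1{\widehat\zeta}=\sum_{j\ge0}\widehat R(u_j)\widehat P(u_j),\qquad u_0=(nT)^{1/(2\gamma+2+\widehat\nu)},\qquad u_{j+1}=\widehat\psi(u_j),\tag{2.11}$$
where the sum is projected onto the interval of $1/\zeta$.

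**Proposition 2.3.** *One has $\mathbb E(\widehat\zeta-\zeta)^2\lesssim n^{-1}+r_{n,T}^2$.*

**Proof of Proposition 2.3.** For $j\ge1$ we have $u_j\le\widehat\rho^{\,j}/\widehat s$, so $\sum_{j\ge1}u_j\lesssim1$. Replacing $\widehat R$ by $R$ in (2.11) therefore changes the sum by $O(\delta)$.

The function $\varphi$ is $\mu_1$-Lipschitz, and $|\widehat\psi(u)-\psi(u)|\lesssim\delta\min(1,u)$. Hence (2.7) gives
$$\zeta\sum_{j\ge0}R(u_j)\Phi'(u_j)=\varphi(u_0)+\sum_{j\ge0}\big[\varphi(\widehat\psi(u_j))-\varphi(\psi(u_j))\big]=\varphi(u_0)+O(\delta).$$
Furthermore,
$$1-\varphi(u)=\int_0^\infty ue^{-uz}q((0,z])\,\mathrm dz\lesssim u^{-\gamma}.$$
The points $u_j$ depend only on the first group. Proposition 2.2, Minkowski's inequality and $R(u)\lesssim u(1+u)$ now yield
$$\mathbb E_1\big[(\widehat\zeta-\zeta)^2\mathbf 1_{A_2}\big]\lesssim u_0^{-2\gamma}+\frac{u_0^{2+\nu}}{nT}+\delta^2u_0^2 .$$
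On $A_1\cap\{\delta\log(nT)\le1\}$ we have $u_0\asymp(nT)^{1/(2\gamma+2+\nu)}$. By Proposition 2.1, the expectation of the right-hand side over this event is $\lesssim r_{n,T}^2$.

The loss is bounded, and the excluded events have total probability $\lesssim n^{-1}+\log^2(nT)/(nT)\lesssim n^{-1}+r_{n,T}^2$. ∎

### 2.5 Estimation of the rescaled random-effect density

Let $g$ be the density of $D$, and let $\zeta_+$ be the known upper bound for $\zeta$. For a suitable $K$, the density $g$ belongs to the set $\mathcal G$ of densities that vanish outside $[0,\zeta_+]$ and have $H^\beta$ norm at most $K$. This set is convex and compact in $L^2$. By Plancherel's identity,
$$\int_{|\omega|>W}|h^*(\omega)|^2\,\mathrm d\omega\lesssim W^{-2\beta}\qquad(h\in\mathcal G,\ W>0).\tag{2.12}$$
Short panels require the following extrapolation bound, proved in Appendix A.

**Lemma 2.2.** *Let $h$ vanish outside $[0,\zeta_+]$, with $\int|h|\le2$. For $0<z_0\le W$ and every integer $k\ge1$,*
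$$\sup_{|\omega|\le W}|h^*(\omega)|\le\Big(\frac{14W}{z_0}\Big)^k\Big(\frac1{z_0}\int_0^{z_0}|\mathcal Lh|^2\Big)^{1/2}+4\Big(\frac{14e\zeta_+W}k\Big)^k .$$

**Proposition 2.4.** *There is an estimator $\widehat g\in\mathcal G$ such that $\mathbb E\|\widehat g-g\|^2\lesssim\Omega^{-2\beta}$.*

**Proof of Proposition 2.4.** The loss is bounded on $\mathcal G$, and $1/n\le\Omega^{-2\beta}$. The events $A_1^c$ and $A_2^c$ may therefore be ignored. We use the third group and distinguish two cases.

**Case 1: long panels, $\Omega\le T$.** Put $\bar N=\theta_0T/2$. For each individual draw an independent Poisson variable $\mathsf N$ with mean $\bar N$. With $\tau_0=0$, set
$$\Pi_j=\prod_{l=1}^j\Big(1+\frac{\mathrm i\omega\widehat X_{\tau_l}}{\bar N}\Big),\qquad U(\omega)=\Pi_{\mathsf N}\,\mathbf 1_{\{\tau_{\mathsf N}\le T\}} .$$
The variable $U(\omega)$ uses only observations up to time $T$. Let $\bar U(\omega)$ be its average over the group.

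Since $\tau_j-1$ is a stopping time and $Y_{\tau_j-1}\le y_+$, (2.6) gives
$$\mathbb E[X_{\tau_j}\mid\mathcal F_{\tau_j-1}]=D,\qquad |\widehat X_{\tau_j}-X_{\tau_j}|\lesssim\delta,\qquad D^2+\mathbb E_1[\widehat X_{\tau_j}^2\mid\mathcal F_{\tau_j-1}]\le K_1 .$$
Put $\lambda=1+K_1\omega^2/\bar N^2$ and $z=1+\mathrm i\omega D/\bar N$. Then $|z|^2\le\lambda$ and $\mathbb E_1[|\Pi_j|^2\mid C]\le\lambda^j$. The errors $e_j=\mathbb E_1[\Pi_j\mid C]-z^j$ satisfy
$$e_j=ze_{j-1}+\frac{\mathrm i\omega}{\bar N}\,\mathbb E_1\big[\Pi_{j-1}(\widehat X_{\tau_j}-X_{\tau_j})\mid C\big].$$
By induction, $|e_j|\lesssim j\lambda^{j-1}\delta|\omega|/\bar N$.

The Poisson generating function gives $\mathbb E[z^{\mathsf N}\mid C]=e^{\mathrm i\omega D}$. Averaging over $\mathsf N$ and $C$, we obtain
$$|\mathbb E_1\Pi_{\mathsf N}-g^*(\omega)|\lesssim\delta|\omega|e^{K_1\omega^2/\bar N},\qquad \mathbb E_1|\Pi_{\mathsf N}|^2\le e^{K_1\omega^2/\bar N}.$$
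Lemma 2.1(c) and $\mathbb P(\mathsf N>2\bar N)\le(e/4)^{\bar N}$ show that $\mathbb P(\tau_{\mathsf N}>T)\lesssim e^{-\theta_0T/6}$. The Cauchy–Schwarz inequality then bounds the bias due to the indicator. Since $\omega^2\mathbb E[\delta^2\mathbf 1_{A_1}]\lesssim e^{\omega^2/T}/n$, we arrive at
$$\mathbb E\big[|\bar U(\omega)-g^*(\omega)|^2\mathbf 1_{A_1}\big]\lesssim e^{K_2\omega^2/T}\big(n^{-1}+e^{-\theta_0T/6}\big).$$

Take $W=\theta_1\Omega$, where $K_2\theta_1^2\le\min(1/2,\theta_0/12)$. Let $\widehat g$ be the $L^2$ projection onto $\mathcal G$ of the inverse Fourier transform of $\bar U\mathbf 1_{[-W,W]}$. As $\Omega\le T$, we have $e^{\Omega^2/(2T)}\le(1+\Omega/T)^\Omega$. Hence (2.12) and (2.4) give
$$\mathbb E\big[\|\widehat g-g\|^2\mathbf 1_{A_1}\big]\lesssim\Omega^{-2\beta}+\frac\Omega n\Big(1+\frac\Omega T\Big)^\Omega+\Omega e^{-\theta_0\Omega/12}\lesssim\Omega^{-2\beta}.$$
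By convexity, averaging $\widehat g$ over the auxiliary Poisson variables removes the randomization without increasing the risk.

**Case 2: short panels, $\Omega>T$.** Now (2.4) gives $n\ge2^\Omega>2^T$. Let $t=\lceil\theta_2T\rceil$, with $\theta_2\in(0,1)$ chosen below. For $u\in[0,1]$ put
$$U(u)=(1+su)^{\nu t}\exp\Big\{\psi(u)y_0-(u-\psi(u))\sum_{k=1}^{t-1}Y_k-uY_t\Big\}.$$
This is the product over $k\le t$ of $(1+su)^\nu e^{\psi(u)Y_{k-1}-uY_k}$. By (2.5), $\mathbb EU(u)=\mathcal Lg(t\Phi(u))$.

Since $\psi(u)\le u$ and $\widehat\psi(u)\le u$, both $U$ and $\widehat U$ lie in $[0,e^{Kt}]$. The mean value theorem gives $\mathbb E_1|\widehat U-U|\lesssim\delta te^{Kt}$. Let $\bar U$ be the group average of $\widehat U$, and let $\widehat\Phi(u)=\int_0^u\widehat P$. Define $\widehat g$ as a measurable minimizer over $h\in\mathcal G$ of
$$\|\bar U-\mathcal Lh(t\widehat\Phi)\|_{L^2[0,1]} .$$
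Each $\mathcal Lh$ is $\zeta_+$-Lipschitz on $[0,\infty)$, so
$$\Delta:=\|\mathcal L(\widehat g-g)(t\Phi)\|_{L^2[0,1]}\le2\|\bar U-\mathcal Lg(t\Phi)\|_{L^2[0,1]}+4t\zeta_+\|\widehat\Phi-\Phi\|_{L^2[0,1]} .$$
Propositions 2.1 and 2.2 give $\mathbb E[\Delta^2\mathbf 1_{A_1\cap A_2}]\lesssim e^{K_3t}/n$. Choose $\theta_2$ so that $e^{K_3t}\lesssim n^{1/4}$. Then $\Delta\le n^{-1/4}$ outside an event of probability $\lesssim n^{-1/4}\le2^{-\Omega/4}\lesssim\Omega^{-2\beta}$.

Suppose that $\Delta\le n^{-1/4}$, and put $h=\widehat g-g$. Take
$$z_0=\theta_3T,\qquad W=\theta_3\Omega,\qquad k=\lceil\Omega/32\rceil ,$$
with $\theta_3$ so small that $z_0\le t\Phi(1)$ and $14e\zeta_+W/k\le1/e$. Since $\Phi'\le1$, the substitution $z=t\Phi(u)$ gives $z_0^{-1}\int_0^{z_0}|\mathcal Lh|^2\lesssim n^{-1/2}$.

For $x\ge1$ we have $14x\le(1+x)^4$, and therefore $(14\Omega/T)^k\le14\,\Omega\,n^{1/8}$. Lemma 2.2 yields
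$$\sup_{|\omega|\le W}|h^*(\omega)|\lesssim\Omega n^{-1/8}+e^{-\Omega/32}\lesssim e^{-\Omega/32}.$$
Together with (2.12), this gives $\|h\|^2\lesssim\Omega^{-2\beta}$. ∎

### 2.6 Lower bounds and proof of the main theorem

The two lemmas of this subsection are proved in Appendix A. The first extends [10, Lemma 2.1] to every $\beta\ge1$ and every horizon.

**Lemma 2.3.** *Suppose that $(q,a,b,\sigma)$ is known and that the trajectories are observed continuously on $[0,T]$. There is a subset of $\mathcal D$, all of whose members have the same mean, on which the minimax risk for $f$ is $\gtrsim\Omega^{-2\beta}$.*

The second lemma exhibits changes in the small jumps that the sampled process hardly detects. Fix the integers $p=\lceil\gamma\rceil+1$ and $N=\lceil\gamma+2+2M^3\rceil$, so that $N\ge\gamma+2+\nu$. For $\iota\in\{0,1\}$ let
$$\chi_\iota(z)=z^\iota\big(1-(1+z)^{-p}\big)^N .$$
Expand the power and write $z=(1+z)-1$. Comparing the values at $0$ and at $\infty$ gives real coefficients $d_l$, depending on $\iota$, such that
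$$\chi_\iota(z)=\iota z+\sum_{l=p-1}^{pN}d_l\big(1-(1+z)^{-l}\big),\qquad \sum_ld_l=1-\iota .\tag{2.13}$$
Let $d_l^\pm$ be their positive and negative parts, and let $\Gamma_{l,h}$ be the Gamma law with shape $l$ and scale $h$. For $\varepsilon,h\in(0,1]$ set
$$m_\pm=\varepsilon\sum_ld_l^\pm\,\Gamma_{l,h},\qquad a_-=a,\qquad a_+=a+\iota\varepsilon h .\tag{2.14}$$
Below, $\mathsf H$ denotes the Hellinger distance.

**Lemma 2.4.** *Let $m_0$ be a finite measure on $(0,\infty)$ with finite first moment. Let $P_\pm$ be the law of $(Y_1,\dots,Y_T)$ for the BAJD process with coefficients $(a_\pm,b,\sigma)$ and Lévy measure $m_0+m_\pm$. Then*
$$\mathsf H^2(P_+,P_-)\lesssim T\big(\varepsilon^2h^{2+\nu}+\varepsilon h^N\big).$$

We shall apply it with
$$h=(nT)^{-1/(2\gamma+2+\nu)},\qquad \varepsilon=\theta h^\gamma=\theta r_{n,T},\tag{2.15}$$
where $\theta$ is a small constant. The bound in Lemma 2.4 is then $\lesssim\theta/n$. Since $l\ge\gamma$, we have $\Gamma_{l,h}((0,z])\le\min\{1,(z/h)^l\}\le(z/h)^\gamma$. Hence
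$$m_\pm((0,z])\lesssim\theta z^\gamma,\qquad \int(1+z^6)\,m_\pm(\mathrm dz)\lesssim\theta .\tag{2.16}$$
Let $q_0$ be the law with density $\gamma z^{\gamma-1}$ on $(0,1)$. It satisfies both conditions defining $\mathcal Q$ with $1$ in place of $M$.

**Proof of Theorem 2.3.**

**Step 1: upper bounds.** Write $g_\lambda(x)=\lambda g(\lambda x)$, so that $f=g_\zeta$ and $f^\circ=g_{\mathbb ED}$. The set $\mathcal G$ is bounded in $H^1$ and its members have uniformly bounded support. For $\lambda,\lambda'$ in a fixed compact subinterval of $(0,\infty)$, it follows that
$$\|\widehat g_{\lambda'}-g_\lambda\|\lesssim\|\widehat g-g\|+|\lambda'-\lambda| .$$
Estimate $\mathbb ED$ by $\widehat\mu$, the projected average of $\widehat X_1$ over the third group. By Proposition 2.1 its mean squared error is $\lesssim1/n$. Take
$$\widehat f=\widehat g_{\widehat\zeta},\qquad \widehat{f^\circ}=\widehat g_{\widehat\mu},\qquad \widehat{\bar c}=\widehat\mu/\widehat\zeta .$$
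Propositions 2.3 and 2.4 prove (i).

Under continuous observation, the total number of jumps divided by $nT$ estimates $\bar c$ with mean squared error $\lesssim1/n$. Rescaling $\widehat{f^\circ}$ by this estimate gives the upper bound in (iii).

**Step 2: the terms $\Omega^{-2\beta}$ and $1/n$.** Lemma 2.3 completes the proof of (iii). It applies a fortiori to the data (2.3). On its subset the map $f\mapsto f^\circ$ is a fixed dilation, so it also gives the lower bound for $f^\circ$.

For $\bar c$, compare $f_0$ with $f_0+\theta n^{-1/2}v$. Here $v$ is smooth, is compactly supported in $\{f_0>0\}$, and satisfies $\int v=0\ne\int xv$. The squared Hellinger distance between the two laws of $(C_1,\dots,C_n)$ is $\lesssim\theta^2$. Thus (B1) of Appendix B gives the lower bound $1/n$.

**Step 3: the term $r_{n,T}^2$.** Take $\iota=0$ and (2.15), and put
$$\lambda_\pm=1+|m_\pm|,\qquad q_\pm=\frac{q_0+m_\pm}{\lambda_\pm},\qquad f_\pm(x)=\frac1{\lambda_\pm}f_0\Big(\frac x{\lambda_\pm}\Big).$$
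By (2.16), $(f_\pm,q_\pm)\in\mathcal D\times\mathcal Q$ when $\theta$ is small.

Under these two hypotheses $C=\lambda_\pm C_0$, where $C_0$ has density $f_0$. The individual Lévy measure is therefore $C_0q_0+C_0m_\pm$. Apply Lemma 2.4 given $C_0$, with $C_0\varepsilon$ in place of $\varepsilon$. By convexity and subadditivity, the two laws of the whole panel satisfy $\mathsf H^2\lesssim\theta$. For $\theta$ small, their total variation distance is at most $1/2$.

By (2.13), $\lambda_+-\lambda_-=\varepsilon$. Hence
$$\|f_+-f_-\|\ge\int_0^1x\,(f_+-f_-)(x)\,\mathrm dx=\varepsilon\,\mathbb EC_0\ge\frac{\theta r_{n,T}}4 .$$
Now (B1) gives the lower bound $r_{n,T}^2$ for both $f$ and $\bar c$. This proves (ii). ∎

## 3 Specialization to Gamma jumps and to homogeneous populations

### 3.1 The Gamma jump-size family

In the parametric family studied in [9], discrete sampling costs only a constant factor.

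**Corollary 3.1.** *Under the assumptions of Theorem 2.3, let $q$ be Gamma with known shape $k$ and unknown rate $\lambda$, and let $(a,b,\sigma)$ be unknown. Then the minimax risk for $f$ from the data (2.3) is of order $\Omega^{-2\beta}$. Moreover, $\lambda$ has an estimator with error $O_{\mathbb P}((nT)^{-1/2})$ as $n\to\infty$, uniformly in $T\ge3$.*

**Proof of Corollary 3.1.** Here $\mu_1=k/\lambda$ and $\mu_2/\mu_1=(k+1)/\lambda$. Therefore
$$\lambda=\frac{(k+1)(1+\rho)}{2\kappa},\qquad \zeta=\frac{2k\kappa(1-\rho)}{(k+1)(1+\rho)b}.$$
Substituting the estimators (2.9) gives errors $O(\delta)$, which Proposition 2.1 controls. In particular $\mathbb E(\widehat\zeta-\zeta)^2\lesssim1/n$. Step 1 of the proof of Theorem 2.3 gives the upper bound, and Lemma 2.3 gives the lower bound. ∎

### 3.2 The role of heterogeneity

In a single trajectory, many small jumps resemble a constant drift. In a heterogeneous population the two can be separated, because only the jump part varies between individuals.

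**Proposition 3.1.** *(i) Under the assumptions of Theorem 2.3, for every $x>0$,*
$$\mathbb P\big(\sqrt{nT}\,|\widehat a-a|>x\big)\lesssim x^{-2}+n^{-1}.$$

*(ii) Suppose instead that $C_i=1$ for all $i$, and fix admissible $(a,b,\sigma)$ with $a\le M/2$. There are admissible pairs $(a,q_-)$ and $(a_+,q_+)$ such that*
$$a_+-a\gtrsim(nT)^{-(\gamma+1)/(2\gamma+2+\nu)}$$
*and the two laws of the data (2.3) are within total variation distance $1/2$. The exponent is smaller than $1/2$, so the rate in (i) cannot be attained uniformly.*

**Proof of Proposition 3.1.** Part (i) follows from Proposition 2.1 and Markov's inequality.

For (ii), take $\iota=1$ and (2.15). Then $|m_+|=|m_-|$ by (2.13). By (2.16), the laws $q_\pm=(1-|m_+|)q_0+m_\pm$ belong to $\mathcal Q$ when $\theta$ is small. We have $a_+-a=\theta h^{\gamma+1}$. Lemma 2.4 bounds the squared Hellinger distance between the two panels by a constant times $\theta$. ∎

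## General conclusion

The density of random jump intensities in a BAJD population can be estimated from discrete data without locating any jump and without knowing the dynamics. Its shape is recovered at the continuous-observation rate for every horizon $T\ge3$. Its scale carries the additional error $(nT)^{-\gamma/(2\gamma+2+\nu)}$, which no procedure can avoid when the jump-size law is nonparametric.

The sampling step is fixed throughout, the constants are not optimized, and the estimators use the class parameters $(M,L,\beta,\gamma)$. Adaptation to these parameters, and the transition to continuous observation as the step shrinks, remain open.

## Appendix A. Proofs of the auxiliary lemmas

**Proof of Lemma 2.1.** (a) We have $|\psi_t^{(j)}(0)|=j!\,\rho_ts_t^{j-1}$ for $j\ge1$. By (2.1) and $\mu_6\le M$, the first six cumulants of $Y_t$ are bounded by $K(\rho_t+\int_0^t\rho_r\,\mathrm dr)\lesssim1$. This gives the moment bound.

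Let $y_-$ be half the lower bound for $\alpha$. The factorization (2.1) gives
$$\mathbb P(Y_k\le y_-\mid\mathcal F_{k-1})\ge\Gamma_{\nu,s}((0,y_-])\,e^{-1-Y_{k-1}/s},$$
and Jensen's inequality gives the second claim.

(b) For $u\le1$, use (2.6). For $u\ge1$, use $y^je^{-uy}\lesssim u^{-j}e^{-uy/2}$ and (2.5).

(c) By (2.6), there are constants $r<1<K$ and $y_+$ such that $\mathbb E[1+Y_k\mid\mathcal F_{k-1}]$ is at most $K(1+Y_{k-1})$ always, and at most $r(1+Y_{k-1})$ when $Y_{k-1}>y_+$. Let $v_T$ be the number of indices $1\le k\le T$ with $Y_{k-1}\le y_+$. Then
$$(1+Y_T)\,r^{-(T-v_T)}K^{-v_T}$$
is a supermartingale in $T$. For $\theta_0$ small it is at least $e^{\theta_0T}$ on $\{v_T\le\theta_0T\}$. This event therefore has probability at most $(1+M)e^{-\theta_0T}$, and both claims follow. ∎

**Proof of Lemma 2.2.** Let $\pi$ be the Taylor polynomial of $\mathcal Lh$ at zero, of degree $k-1$. For $\operatorname{Re}z\ge0$,
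$$|\mathcal Lh(z)-\pi(z)|\le2(\zeta_+|z|)^k/k!\le2(e\zeta_+|z|/k)^k .$$
Laplace's integral formula shows that the Legendre polynomials satisfy $|P_j(x)|\le(2|x|+1)^j$ for complex $x$. Expand $\pi$ in the basis $\sqrt{2j+1}\,P_j(2z/z_0-1)$, which is orthonormal for the uniform law on $[0,z_0]$. For $|z|\le W$, the Cauchy–Schwarz inequality gives
$$|\pi(z)|\le k\Big(\frac{7W}{z_0}\Big)^k\Big(\frac1{z_0}\int_0^{z_0}|\pi|^2\Big)^{1/2}.$$
Now use $k\le2^k$, and apply the remainder bound once on $[0,z_0]$ and once at $z=-\mathrm i\omega$. ∎

**Proof of Lemma 2.3.** As in [10], we use bumps with vanishing moments and the Poisson kernel identity. Given the number of jumps on $[0,T]$, the law of a path does not depend on $C$. It therefore suffices to consider the counts.

Fix an interval $I_0\subset(1/4,3/4)$ on which $f_0\ge2c_0>0$. Put
$$\lambda=\min\{1,\max(\Omega/T,1/\Omega)\},\qquad \ell=\lambda\min(1/10,|I_0|),\qquad k=\lceil2\lambda\Omega\rceil\ge2 .$$
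Place $\lfloor|I_0|/\ell\rfloor$ disjoint open intervals $I$ of length $\ell$ in $I_0$. Divide each into $k+1$ equal cells, whose length is $\asymp1/\Omega$. Put a rescaled copy of one fixed smooth bump in each cell. Some nonzero combination $h_I$ of the $k+1$ bumps in $I$ is orthogonal to all polynomials of degree less than $k$. Normalize it by $\|h_I\|^2=\varepsilon^2\ell\,\Omega^{-2\beta}$.

Any sum $h=\sum_I\pm h_I$ satisfies $\|h\|\le\varepsilon\Omega^{-\beta}$ and $\|h^{(j)}\|\lesssim\Omega^j\|h\|$ for $j=\lceil\beta\rceil$. By interpolation, $\|h\|_\infty\le\|h\|_{H^\beta}\lesssim\varepsilon$. For $\varepsilon$ small, all the functions $f_0+h$ thus lie in $\mathcal D$ and are at least $c_0$ on $I_0$. They have the same mean because $k\ge2$.

Consider two of them that differ only on $I$, and let $\chi^2$ be the chi-square divergence between the corresponding laws of one count. By (B2), it is enough to prove $n\chi^2\lesssim\varepsilon^2$ and then take $\varepsilon$ small.

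Suppose first that $\Omega^2\le T$. Then $n\le e\Omega^{2\beta+1}$ and $\ell\le1/\Omega$. The data-processing inequality gives $\chi^2\le4\|h_I\|^2/c_0$, which suffices.

Suppose now that $\Omega^2>T$, so that $\lambda=\min(1,\Omega/T)$. Let $\pi_c$ be the Poisson probability function with mean $cT$, and let $c_*=\exp(\ell^{-1}\int_I\log c\,\mathrm dc)\in I$. By Taylor's formula, the midpoint of $I$ exceeds $c_*$ by at most $\ell^2$. Jensen's inequality therefore bounds both mixture probabilities from below by
$$c_0\int_I\pi_c(x)\,\mathrm dc\ge c_0\,\ell\,e^{-T\ell^2}\pi_{c_*}(x).$$
We use the identity $\sum_x\pi_c(x)\pi_{c'}(x)/\pi_{c_*}(x)=\exp\{T(c-c_*)(c'-c_*)/c_*\}$. Together with the vanishing moments, it gives
$$\chi^2\lesssim\frac{e^{T\ell^2}}\ell\sum_{j\ge k}\frac{(T/c_*)^j}{j!}\Big(\int(c-c_*)^jh_I(c)\,\mathrm dc\Big)^2\le\|h_I\|^2e^{5T\ell^2}\Big(\frac{4eT\ell^2}k\Big)^k .$$
Our choices imply $T\ell^2/k\le10^{-2}(1+\Omega/T)^{-1}$. Hence $\chi^2\lesssim\|h_I\|^2\{e(1+\Omega/T)\}^{-2\lambda\Omega}$. On the other hand, (2.4) gives $n\le\Omega^{2\beta+1}\{e(1+\Omega/T)\}^{\lambda\Omega}$. Therefore
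$$n\chi^2\lesssim\varepsilon^2\lambda\Omega\,e^{-\lambda\Omega}\le\varepsilon^2. \qquad ∎$$

**Proof of Lemma 2.4.**

**Step 1: reduction to two laws on the half-line.** By (2.1), the two transition laws from any state $y$ are convolutions of one common law with the laws $Q_\pm$ whose Laplace transforms are $e^{-\Psi_\pm}$, where
$$\Psi_\pm(u)=\int_0^1\Big[a_\pm\psi_t(u)+\varepsilon\sum_ld_l^\pm\big(1-(1+h\psi_t(u))^{-l}\big)\Big]\mathrm dt .$$
By Appendix B, $\mathsf H^2(P_+,P_-)\le T\,\mathsf H^2(Q_+,Q_-)$. By (2.13),
$$\Psi_+(u)-\Psi_-(u)=\varepsilon\int_0^1\chi_\iota(h\psi_t(u))\,\mathrm dt .$$

**Step 2: bounds in a sector.** The functions $\Psi_\pm$ are analytic on $\mathbb C\setminus(-\infty,0]$. Let $\Sigma=\{z\ne0:|\arg z|\le3\pi/4\}$. If $z\in\Sigma$ and $x\ge0$, then $z+x\in\Sigma$ and $|z+x|\ge\max(|z|,x)/\sqrt2$.

We have $\psi_t(u)=\rho_t/(u^{-1}+s_t)$, and $s_t\asymp t$ on $[0,1]$. For $u,z\in\Sigma$, it follows that
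$$\psi_t(u)\in\Sigma,\qquad |\psi_t(u)|\lesssim\min(|u|,1/t),\qquad |\chi_\iota(z)|\lesssim|z|\min(1,|z|)^{N-1}.$$
Also, $e^{-\Psi_\pm(u)}$ equals $(1+su)^{-2a_\pm/\sigma^2}$ times a factor that is bounded on $\Sigma$. Since $a_+\ge a$, this gives
$$|e^{-\Psi_\pm(u)}|\lesssim(1+|u|)^{-\nu},\qquad |e^{-\Psi_+(u)}-e^{-\Psi_-(u)}|\lesssim(1+|u|)^{-\nu}|\Psi_+(u)-\Psi_-(u)| .\tag{A.1}$$

Put $\Lambda(y)=y^{N-1}$ for $y\le1$ and $\Lambda(y)=1+\log y$ for $y\ge1$. Then $\Lambda(vy)\le v^{N-1}\Lambda(y)$ for $v\ge1$. For $u\in\Sigma$ we have
$$|\Psi_+(u)-\Psi_-(u)|\lesssim\varepsilon(h|u|)^N,\qquad\text{and}\qquad |\Psi_+(u)-\Psi_-(u)|\lesssim\varepsilon h\,\Lambda(h|u|)\quad\text{if }|u|\ge1.\tag{A.2}$$
The first bound is immediate. For the second, suppose first that $h|u|\le1$. Splitting the integral at $t=1/|u|$ bounds it by a constant times $h^N|u|^{N-1}$. If $h|u|>1$, the integral is at most a constant times
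$$\int_0^{1/|u|}h|u|\,\mathrm dt+\int_{1/|u|}^h\frac ht\,\mathrm dt+\int_h^1\Big(\frac ht\Big)^N\mathrm dt\le h\big(2+\log(h|u|)\big).$$

**Step 3: inversion.** Let $\mathcal H$ be the upward-oriented contour formed by the arc $\Sigma\cap\{|v|=1\}$ and the two rays $\{|v|\ge1,\ \arg v=\pm3\pi/4\}$. The laws $Q_\pm$ have densities
$$p_\pm(x)=\frac1{2\pi\mathrm i}\int_{\mathcal H}e^{ux-\Psi_\pm(u)}\,\mathrm du=\frac1{2\pi\mathrm ix}\int_{\mathcal H}e^{v-\Psi_\pm(v/x)}\,\mathrm dv .$$
Indeed, by (A.1), Fubini's theorem and Cauchy's formula, the first expression has Laplace transform $e^{-\Psi_\pm}$ on $(1,\infty)$. The second expression follows by deforming $\mathcal H$ into $\mathcal H/x$.

The factor $|e^v|$ decays exponentially along $\mathcal H$. Thus (A.1) and (A.2) give
$$|p_+(x)-p_-(x)|\lesssim\begin{cases}\varepsilon h\,x^{\nu-1}\Lambda(h/x),&x\le1,\\ \varepsilon h^Nx^{-N-1},&x>1.\end{cases}$$
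The law $Q_-$ is the convolution of $\Gamma_{\nu,s}$ with a law that has an atom of mass $\gtrsim1$ at zero. Hence $p_-(x)\gtrsim x^{\nu-1}$ on $(0,1]$. We conclude that
$$\mathsf H^2(Q_+,Q_-)\le\int_0^1\frac{(p_+-p_-)^2}{p_-}+\int_1^\infty|p_+-p_-|\lesssim\varepsilon^2h^{2+\nu}\int_0^\infty x^{\nu-1}\Lambda(1/x)^2\,\mathrm dx+\varepsilon h^N .$$
The last integral is bounded, because $\nu\ge2/M^3$ and $2N-2\ge\nu+2$. ∎

## Appendix B. Testing bounds

We recall standard facts; see Tsybakov [16, Chapter 2]. The squared Hellinger distance $\mathsf H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$ is jointly convex, is subadditive over products, and does not increase under Markov kernels. It satisfies $\mathrm{TV}^2\le\mathsf H^2\le\chi^2$.

Suppose that two Markov chains have the same starting point, and that their transition laws from every state satisfy $\mathsf H^2\le\eta\le2$. Integrating out the steps from last to first shows that the affinity of the two $T$-step path laws is at least $(1-\eta/2)^T$. These laws therefore satisfy $\mathsf H^2\le T\eta$.

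**(B1) Le Cam's bound.** If two parameter values in a normed space are at distance $\Delta$, and the corresponding laws satisfy $\mathrm{TV}\le1/2$, then every estimator has mean squared error at least $\Delta^2/16$ under one of them.

**(B2) Assouad's bound.** Let the functions $h_I$ have disjoint supports. Suppose that the laws attached to any two of the densities $f_0+\sum_I\pm h_I$ that differ in one sign satisfy $\mathrm{TV}\le1/2$. Then every estimator has mean integrated squared error at least $\frac14\sum_I\|h_I\|^2$ under one of these densities.
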